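\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,top=3cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Cr}{\mathcal{C}}
\newcommand{\Ch}{\widehat{\mathcal{C}}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Ot}{\widetilde{\mathcal{O}}}
\newcommand{\at}{\tilde{\alpha}}
\newcommand{\Mm}{M_{\min}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\Norm}[1]{\Big\|#1\Big\|}

\title{A Short Analysis of Robust Federated Learning\\ in a Heterogeneous Environment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

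\begin{abstract}
Ghosh, Hong, Yin and Ramchandran gave a three-stage algorithm for Federated Learning in which the machines fall into unknown clusters and some of them are Byzantine. Their main theorem bounds the estimation error for a cluster of $M$ machines, each holding $n$ samples, by $\Ot(\at d/\sqrt n+d/\sqrt{nM})$. Here $d$ is the dimension and $\at$ is the contamination left after clustering. We give a short, self-contained proof. Its probabilistic part consists of two union bounds over subsets of machines. Convexity of Voronoi cells then bounds both the number of misclustered points and their effect on the centers, so no recursion for the clustering error is needed. The argument also replaces $d$ by $\sqrt d$ in the first term.
\end{abstract}

\section{Introduction}

In Federated Learning, models are trained on data that remain on the users' devices. Different groups of users may need different models, and some devices may send arbitrary messages. Ghosh, Hong, Yin and Ramchandran~\cite{GHYR} handle both issues in three stages. Each machine fits a local model, the center groups these models by a trimmed version of Lloyd's algorithm, and each group runs trimmed-mean gradient descent. Their main result, \cite[Theorem~2]{GHYR}, bounds the final error with no lower bound on the number of samples per machine.

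The proof in \cite{GHYR} has several layers. It quotes four concentration lemmas, and part of a proof, from Lu and Zhou~\cite{LZ}. It derives coupled recursions for the error of the centers and for a trimmed misclustering rate, solves them, and converts the result to the untrimmed rate. Finally, it invokes the convergence theorem of Yin, Chen, Ramchandran and Bartlett~\cite{YCRB}.

\subsection{Our contributions}

We prove the theorem for the same algorithm without quoting any of these results. The proof rests on three observations.

First, the points of cluster $g$ that receive a wrong label $h$ lie in one Voronoi cell, and hence so does their mean. This mean is therefore far from the center of cluster $g$. Only a small subset of a cluster can have such a mean. The resulting few lines (Lemma~\ref{lem:cell}) bound the number of these points and also their pull on the next center.

Second, the clustering error does not have to be shown to contract. By Lemma~\ref{lem:cell}, any centers that satisfy the initialization condition already give the accuracy that the theorem requires. It is enough to check that one iteration keeps the centers close.

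Third, a trimmed mean lies between two averages of uncorrupted values. A bound on subset sums therefore handles the last stage as well. Since it holds for all subsets at once, it also covers the dependence between the estimated clusters and the data.

\subsection{Related work}

\paragraph*{Distributed and Federated Learning:}
The model, the algorithm and the theorem are due to \cite{GHYR}, and we know of no other proof for this algorithm. The last stage is from \cite{YCRB}. From that paper we also take the use of a net of the parameter space and the view of the method as inexact gradient descent. Tao, Yang and Kulkarni~\cite{TYK} obtain comparable rates for a different algorithm, which reclusters in every round and is analyzed with fresh samples.

\paragraph*{Byzantine-robustness:}
Controlling the means of all subsets is the idea of \emph{resilience}, due to Steinhardt, Charikar and Valiant~\cite{SCV}, who also relate it to tail bounds. Union bounds over deleted subsets appear in \cite{DKK} and, for trimmed means, in \cite{LLC}. Oliveira and Resende~\cite{OR} prove uniform bounds for trimmed means with optimal dependence on the contamination. Our gain of $\sqrt d$ is an application of these known ideas. The comparison of order statistics that we use is folklore, and our bound on the geometric median is the classical breakdown argument~\cite{LR}.

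\paragraph*{Clustering and mixture models:}
Deterministic analyses of Lloyd's algorithm were given by Kumar and Kannan~\cite{KK} and simplified by Awasthi and Sheffet~\cite{AS}. The closest argument to ours is that of Lu and Zhou~\cite{LZ}, as adapted in \cite{GHYR}. It already uses a subset-sum bound, and it averages the nearest-center inequality when estimating centers. It counts the misclustered points by a separate argument, which needs a spectral bound and a tail count. Our point is that the averaging step does this counting too. Jana, Yang and Kulkarni~\cite{JYK} prove optimal mislabeling rates after two iterations of a variant based on the coordinate-wise median, under a separation of order at least $\sigma\sqrt d$. Another robust variant is studied in \cite{JFK}.

\section{Problem setup}

There are $m$ machines, of which $\alpha m$ are Byzantine, with $\alpha<1/2$. Byzantine machines may see all the data and send any messages. The $N=(1-\alpha)m$ honest machines form clusters $\Cr_1,\dots,\Cr_K$, where $K\ge2$. We write $M_k=|\Cr_k|$, $\Mm=\min_kM_k$ and $\gamma_1=\Mm/N$.

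A machine $i\in\Cr_k$ holds $n$ samples $x^{i,1},\dots,x^{i,n}$ from a distribution $\D_k$, and all samples are independent. For a loss $f$, put
\[
F^{(i)}(w)=\frac1n\sum_{l=1}^nf(w;x^{i,l}),\qquad
F_k(w)=\E_{x\sim\D_k}f(w;x),\qquad
w_k^*=\arg\min_{w\in\W}F_k(w).
\]
As the algorithm of \cite{YCRB} requires, $\W\subset\R^d$ is convex and compact, with diameter $D$. We write $\norm{\cdot}$ for the Euclidean norm and $\Pi_\W$ for the projection onto $\W$.

\section{The modular algorithm}\label{sec:algo}

\paragraph*{Stage I- compute ERMs.}
Each honest machine sends its empirical risk minimizer $y_i=\arg\min_{w\in\W}F^{(i)}(w)$. Each Byzantine machine sends an arbitrary $y_i\in\R^d$.

\paragraph*{Stage II- Trimmed $K$-means.}
Start from centers $\hat\theta^{(0)}_1,\dots,\hat\theta^{(0)}_K$. They may depend on the data, and in particular may be computed from initial labels. Given the centers at step $s$, assign each $y_i$ to a nearest center. This gives buckets $\Ch^{(s)}_1,\dots,\Ch^{(s)}_K$. In bucket $h$, take a geometric median, that is, a minimizer of $\mu\mapsto\sum_{i\in\Ch_h^{(s)}}\norm{y_i-\mu}$. \emph{Retain} the points of the bucket within distance
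\[
R=C\sigma\sqrt d
\]
of it, and let $\hat\theta_h^{(s+1)}$ be their mean. Here $C$ is a constant and $\sigma$ is the noise level of Assumption~\ref{asm:mix}. After $S$ iterations, output $\Ch_k=\Ch_k^{(S)}$.

\paragraph*{Stage III- trimmed-mean gradient descent.}
In bucket $\Ch_k$, start from any $w^0\in\W$. In round $t$, each honest machine sends $\nabla F^{(i)}(w^t)$. In every coordinate, the center discards the $\lfloor\at_k|\Ch_k|\rfloor$ largest values and equally many smallest values, and averages the rest. The level $\at_k$ is defined in~\eqref{eq:at}. With $g^t$ the resulting vector, set $w^{t+1}=\Pi_\W(w^t-g^t/L_1)$. The output is $\widehat w_k=w^T$.

\section{Main results}

The first three assumptions are Assumptions 3, 4 and 6 of \cite{GHYR}.

\begin{assumption}\label{asm:F}
Each $F_k$ is $\lambda_F$-strongly convex and $L_1$-smooth: $\lambda_FI\preceq\nabla^2F_k\preceq L_1I$ on $\W$.
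\end{assumption}

\begin{assumption}\label{asm:f}
Each $\nabla f(\cdot;x)$ is $L$-Lipschitz. The partial derivatives are $v$-sub-exponential: for all $k$, $j$, $w\in\W$ and $|u|<1/v$,
\[
\E_{x\sim\D_k}\exp\big(u(\partial_jf(w;x)-\partial_jF_k(w))\big)\le e^{v^2u^2/2}.
\]
\end{assumption}

\begin{assumption}\label{asm:mix}
For $i\in\Cr_k$ we have $y_i=\theta_k+\tau_i$. The $\tau_i$ are independent and $\sigma$-sub-Gaussian: $\E e^{\langle u,\tau_i\rangle}\le e^{\sigma^2\norm{u}^2/2}$ for all $u\in\R^d$.
\end{assumption}

The separation, the error of the centers and the normalized signal-to-noise ratio are
\[
\Delta=\min_{g\ne h}\norm{\theta_g-\theta_h},\qquad
\Lambda_s=\max_h\frac{\norm{\hat\theta_h^{(s)}-\theta_h}}{\Delta},\qquad
r_1=\frac\Delta\sigma\sqrt{\frac{\Mm}{N+Kd}}.
\]
Let $\alpha'$ be the largest fraction of Byzantine points among the retained points of a bucket during Stage II. For a misclustering level $\varrho$, put
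\begin{equation}\label{eq:at}
\at_k=\frac{\varrho M_k+\alpha m}{M_k+\alpha m}.
\end{equation}

\begin{assumption}\label{asm:run}
For constants $\varsigma,\delta\in(0,\frac12]$ and $C\ge4/\delta$, we have:
\begin{enumerate}
\item[(a)] (Cluster size) $N\gamma_1^2\ge25K\log N$;
\item[(b)] (Initialization) $\Lambda_0\le\frac12-\frac4{\sqrt{r_1}}-\frac\varsigma2$;
\item[(c)] (Retained outliers) $\alpha'\le1/(C\sqrt d)$;
\item[(d)] (Majority) $\varrho\ge c/r_1^2$ with $c=16/\varsigma^2$, and $\max_k\at_k\le\frac12-\delta$.
\end{enumerate}
\end{assumption}

Parts (b)--(d) may depend on the run. All our probability statements refer to events determined by the honest data alone. On those events, the conclusions hold for every run that satisfies the hypotheses. As in \cite{GHYR,YCRB}, $\Ot$ hides logarithmic factors and problem constants, here $v,\lambda_F,D,\delta$. Theorem~\ref{thm:opt} gives an explicit bound.

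\begin{theorem}\label{thm:main}
Suppose Assumptions~\ref{asm:F}--\ref{asm:run} hold. Run Stage II for any number $S$ of iterations, and Stage III for $T\ge\frac{L_1}{\lambda_F}\log(1+D\sqrt{nm})$ rounds. With probability at least $1-m^{-10}$, for all $k\in[K]$,
\[
\norm{\widehat w_k-w_k^*}\le\Ot\left(\frac{\at_k\sqrt d}{\sqrt n}+\frac d{\sqrt{nM_k}}\right).
\]
\end{theorem}

The proofs are in the Appendix.

\medskip\noindent\emph{Comparison with the original statement:}
Theorem~2 of \cite{GHYR} has $\at_kd/\sqrt n$ as its first term and a larger failure probability. It also assumes that each $f(\cdot;x)$ is strongly convex, which we do not need. The remaining hypotheses correspond as follows.

Parts (a) and (b) are Assumption~8(a) and (c) there, with the unspecified constant in (a) set to $25$. Part (c) is the condition $\alpha'=\mathcal O(1/\sqrt d)$ of \cite[Theorem~4]{GHYR}, the result that supplies $\varrho$ to their Theorem~2. It is not repeated in the statement of that theorem, but it cannot be dropped (Remark~\ref{rem:need}).

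For part (d), the level used in \cite{GHYR} is
\[
\varrho=\Big(\max_h\frac{1-\beta_h}{1-\alpha_h}\Big)\Big(\frac c{r_1^2}+\sqrt{\frac{5K\log N}{\gamma_1^2N}}\Big)+\max_h\frac{\beta_h}{1-\alpha_h},
\]
where $\alpha_h$ and $\beta_h$ are the Byzantine and the trimmed fractions of bucket $h$. This is at least $(1-\beta_h)c/r_1^2+\beta_h\ge\min\{c/r_1^2,1\}$. Their assumption $\at_k<1/2$ forces $\varrho<1/2$, so their level is admissible in (d). The number $\delta$ is the margin in $\at_k<1/2$, which also appears in \cite[Theorem~7]{GHYR}.

\medskip\noindent\emph{Comparison with the oracle:}
If Stage II labels every honest machine correctly, Theorem~\ref{thm:opt} applies with $\varrho=0$. This gives the oracle bound. It also gives the bound of \cite[Theorem~1]{GHYR} for any clustering rule that makes no error on honest machines. We do not analyze the threshold rule named in that theorem.

\section{Robust clustering}

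The next result is all that Stage III needs from Stage II.

\begin{theorem}\label{thm:cluster}
Suppose Assumptions~\ref{asm:mix} and~\ref{asm:run} hold. With probability at least $1-\frac12m^{-10}$, for all $k\in[K]$,
\begin{equation}\label{eq:good}
|\Ch_k\cap\Cr_k|\ge(1-\varrho)M_k,\qquad|\Ch_k\setminus\Cr_k|\le\varrho M_k+\alpha m.
\end{equation}
\end{theorem}

\begin{remark}
In each iteration, the proof shows that bucket $h$ retains at least $M_h/2$ points before it uses Assumption~\ref{asm:run}(c). That assumption can therefore be replaced by $\alpha m\le\Mm/(2C\sqrt d)$, which does not refer to the run.
\end{remark}

\begin{remark}\label{rem:need}
Some bound on $\alpha'$ is necessary. Take $K=2$, $f(w;x)=\frac12\norm{w-x}^2$, $\theta_1=0$ and $\theta_2=\Delta e_1$, with $\Delta$ a large constant. Let $\D_k$ be uniform on the segment $\theta_k+[-1,1]e_1$, so that $\sigma=v=1$ is valid. Let $\W$ be the ball of radius $4\Delta$ about $0$. Choose $d$ with $R\ge4\Delta$, and take $M_1=M_2=M\ge d$ and $\alpha m=2M/3$, where $M$ is a large multiple of $6$.

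Start at the true centers, and let every Byzantine machine send $-ae_1$ with $a=5\Delta/2+\mathcal O(1)$. Nothing is trimmed. The new centers are $\frac35\bar y_1-\frac25ae_1$ and $\bar y_2$, where $\bar y_k$ is the mean over $\Cr_k$. The adversary can choose $a$ so that their midpoint splits $\Cr_1$ in half. For $S=1$, bucket $1$ then has $M/2$ honest and $2M/3$ Byzantine members, and further iterations remove the honest ones. A Byzantine majority dictates the trimmed mean, so the error does not vanish as $n\to\infty$. Yet for $S=1$ all other hypotheses hold, with $\at_k$ close to $2/5$, also for the level $\varrho$ of \cite{GHYR}.
\end{remark}

\section{Robust distributed optimization}

Put $\ell=d\log(1+2LDnm/v)+\log(12dm^{11})$, so that $\ell=\Ot(d)$.

\begin{theorem}\label{thm:opt}
Suppose Assumptions~\ref{asm:F} and~\ref{asm:f} hold and $m\ge3$. With probability at least $1-\frac12m^{-10}$, the following is true for all $k$, all $\varrho\ge0$ with $\at_k\le\frac12-\delta$, and all sets $\Ch_k$ satisfying~\eqref{eq:good}. Stage III, run on $\Ch_k$, returns $\widehat w_k$ with
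\[
\norm{\widehat w_k-w_k^*}\le e^{-T\lambda_F/L_1}D+\frac{E_k}{\lambda_F},\qquad
E_k:=\frac{5v\sqrt d}{\delta}\left(\frac{3\at_k\log m}{\sqrt n}+\sqrt{\frac\ell{nM_k}}+\frac\ell{nM_k}\right).
\]
\end{theorem}

\begin{remark}
Condition~\eqref{eq:good} is preserved when $\varrho$ increases. Hence any trimming level $\beta\in[\at_k,\frac12-\delta]$ may be used, and the bound then holds with $\beta$ in place of $\at_k$.
\end{remark}

\section{Conclusion and future work}

Bounds on sums over subsets of honest machines suffice to analyze both robust stages of the algorithm of \cite{GHYR}. As in that paper, good initial centers are assumed. It would be useful to have an equally short analysis of a Byzantine-robust method for finding them.

\appendix
\section*{Appendix}

\section{Guarantees for stage II: proof of Theorem~\ref{thm:cluster}}

We work on the event of Lemma~\ref{lem:tau}, on which, for all $g$ and all $A\subseteq\Cr_g$,
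\begin{equation}\label{eq:tau}
\Norm{\sum_{i\in A}\tau_i}^2\le4\sigma^2(M_g+d)|A|,\qquad
\sum_{i\in\Cr_g}\norm{\tau_i}^2\le4\sigma^2dM_g.
\end{equation}
The rest of this section is deterministic. Define
\[
\epsilon=\min\Big\{\frac14,\ \frac4{\sqrt{r_1}}+\frac\varsigma2\Big\},\qquad
\eta=\frac4{(\epsilon r_1)^2},\qquad
q_g=\frac{4\sigma^2(M_g+d)}{(\epsilon\Delta)^2}.
\]
Since $\Lambda_0\ge0$, Assumption~\ref{asm:run}(b) gives $r_1\ge64$. Hence $\Delta\ge64\sigma$, $\epsilon r_1\ge16$ and $\eta\le1/64$. Also $\epsilon\ge\varsigma/2$, so $\eta\le\varrho$. The definition of $r_1$ and the inequality $K(1+d/M_g)\le(N+Kd)/\Mm$ give
\begin{equation}\label{eq:q}
\sum_gq_g=\eta\Mm,\qquad Kq_g\le\eta M_g.
\end{equation}

\begin{lemma}\label{lem:cell}
Suppose $\Lambda_s\le\frac12-\epsilon$. If $g\ne h$ and $A\subseteq\Cr_g\cap\Ch_h^{(s)}$, then
\[
|A|\le q_g\qquad\text{and}\qquad\Norm{\sum_{i\in A}(y_i-\theta_h)}\le q_g\Delta.
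\]
\end{lemma}

\begin{proof}
Assume $A\neq\emptyset$. Let $\bar y$ be the mean of the $y_i$ over $A$, and let $a=\norm{\bar y-\theta_g}$. The points at least as close to $\hat\theta_h^{(s)}$ as to $\hat\theta_g^{(s)}$ form a convex set, so $\bar y$ is such a point. By the triangle inequality,
\[
\Delta-a\le\norm{\bar y-\theta_h}\le a+2\Lambda_s\Delta\le a+(1-2\epsilon)\Delta.
\]
Thus $a\ge\epsilon\Delta$. On the other hand, \eqref{eq:tau} says that $|A|a^2\le q_g(\epsilon\Delta)^2$. Hence $|A|\le q_g$ and $|A|a\le q_g\epsilon\Delta$. The display now gives $|A|\,\norm{\bar y-\theta_h}\le q_g\epsilon\Delta+q_g(1-2\epsilon)\Delta\le q_g\Delta$.
\end{proof}

Sum the first bound over the wrong buckets of one cluster, and over the wrong clusters of one bucket. By~\eqref{eq:q}, whenever $\Lambda_s\le\frac12-\epsilon$ we obtain, for every $h$,
\begin{equation}\label{eq:count}
|\Ch^{(s)}_h\cap\Cr_h|\ge(1-\eta)M_h,\qquad|\Ch^{(s)}_h\setminus\Cr_h|\le\eta M_h+\alpha m.
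\end{equation}

\begin{lemma}\label{lem:step}
If $\Lambda_s\le\frac12-\epsilon$, then $\Lambda_{s+1}\le\frac14$.
\end{lemma}

\begin{proof}
Fix $h$. Split the bucket $\Ch_h^{(s)}$ into $H=\Ch_h^{(s)}\cap\Cr_h$ and the remainder $B$. By~\eqref{eq:count} and $\eta\le\varrho$,
\[
|H|-|B|\ge(1-2\varrho)M_h-\alpha m=(1-2\at_h)(M_h+\alpha m)\ge2\delta M_h.
\]
Let $\mu$ be the geometric median of the bucket, and let $a=\norm{\mu-\theta_h}$. The difference $\norm{y_i-\mu}-\norm{y_i-\theta_h}$ is at least $a-2\norm{\tau_i}$ on $H$ and at least $-a$ on $B$. Its sum over the bucket is at most $0$. With~\eqref{eq:tau} and Cauchy--Schwarz, this gives
\[
2\delta M_h\,a\le2\sum_{i\in H}\norm{\tau_i}\le4\sigma\sqrt d\,M_h.
\]
Since $C\ge4/\delta$, we get $a\le R/2$.

As $R/2\ge4\sigma\sqrt d$, \eqref{eq:tau} allows at most $M_h/4$ indices $i\in\Cr_h$ with $\norm{\tau_i}>R/2$. All other points of $H$ are retained. So the retained set $U$ has $|U|\ge(1-\eta-\frac14)M_h\ge M_h/2$, and all its points are within $2R$ of $\theta_h$.

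Now split $\sum_{i\in U}(y_i-\theta_h)$ into three parts. Bound the part from $\Cr_h$ by~\eqref{eq:tau}, the part from the other clusters by Lemma~\ref{lem:cell}, and each Byzantine term by $2R$. Using~\eqref{eq:q}, $K\ge2$ and $R\alpha'\le\sigma$, we get
\[
\frac{\norm{\hat\theta_h^{(s+1)}-\theta_h}}\Delta
\le\epsilon\sqrt{\frac{q_h}{|U|}}+\frac{\sum_{g\ne h}q_g}{|U|}+\frac{2R\alpha'}\Delta
\le\epsilon\sqrt\eta+2\eta+\frac{2\sigma}\Delta\le\frac3{32}.\qedhere
\]
\end{proof}

We have $\Lambda_0\le\frac12-\epsilon$ and $\frac14\le\frac12-\epsilon$. By Lemma~\ref{lem:step}, $\Lambda_s\le\frac12-\epsilon$ for all $s\le S$. Then \eqref{eq:count} with $s=S$, together with $\eta\le\varrho$, gives~\eqref{eq:good}.\qed

\section{Guarantees for stage III: proof of Theorem~\ref{thm:opt}}

For $i\in\Cr_k$, let $\xi_i(w)=\nabla F^{(i)}(w)-\nabla F_k(w)$. We work on the event of Lemma~\ref{lem:xi}, on which, for all $k$, all $A\subseteq\Cr_k$ and all $w\in\W$,
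\begin{equation}\label{eq:xi}
\Norm{\sum_{i\in A}\xi_i(w)}_\infty\le5v\left(\frac{(M_k-|A|)\log m}{\sqrt n}+\sqrt{\frac{M_k\ell}n}+\frac\ell n\right).
\end{equation}

Let $p=|\Ch_k|$ and $b=\lfloor\at_kp\rfloor$. By~\eqref{eq:good}, the fraction of $\Ch_k$ that lies outside $\Cr_k$ is at most $\at_k$. So there are at most $b$ such machines.

Fix a round and a coordinate, and sort the reported values as $a_1\ge\dots\ge a_p$. For $1\le j\le p-2b$, at least $j$ of $a_1,\dots,a_{b+j}$ come from $\Cr_k$. The $j$-th largest value reported from $\Cr_k$ is therefore at least $a_{b+j}$. Averaging over $j$ shows that the trimmed mean is at most the mean over some set $A\subseteq\Cr_k$ of size $p-2b$. By symmetry, it is at least the mean over another such set.

Since $\at_k$ is a weighted average of $\varrho$ and $1$ and is below $1$, we have $\varrho\le\at_k$. So both sets have size
\[
p-2b\ge(1-2\at_k)(1-\at_k)M_k\ge\max\{\delta,\ 1-3\at_k\}\,M_k.
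\]
Apply~\eqref{eq:xi} to them and divide by their size. Every coordinate of $g^t-\nabla F_k(w^t)$ is then at most $E_k/\sqrt d$ in absolute value. Hence $\norm{g^t-\nabla F_k(w^t)}\le E_k$.

By Assumption~\ref{asm:F}, the Jacobian of $\Phi(w)=w-\nabla F_k(w)/L_1$ has norm at most $1-\lambda_F/L_1$ on the convex set $\W$. The projection is nonexpansive, and $w_k^*=\Pi_\W(\Phi(w_k^*))$ by first-order optimality. Therefore
\[
\norm{w^{t+1}-w_k^*}\le\Big(1-\frac{\lambda_F}{L_1}\Big)\norm{w^t-w_k^*}+\frac{E_k}{L_1}.
\]
Summing the geometric series proves the theorem.\qed

\section{Proof of Theorem~\ref{thm:main}}

Assumption~\ref{asm:run}(a) and $N\ge2$ imply $m\ge3$. With probability at least $1-m^{-10}$, the conclusions of Theorems~\ref{thm:cluster} and~\ref{thm:opt} both hold. The second then applies to the buckets given by the first. By the choice of $T$,
\[
\norm{\widehat w_k-w_k^*}\le\frac1{\sqrt{nm}}+\frac{E_k}{\lambda_F}.
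\]
If $\ell\le nM_k$, the last term of $E_k$ is at most the middle one. Since $\ell=\Ot(d)$, the claim follows. If $\ell>nM_k$, it follows from the trivial bound $\norm{\widehat w_k-w_k^*}\le D\le D\sqrt{\ell/(nM_k)}$.\qed

\section{Technical lemmas}

It remains to prove the two union bounds. The first uses the standard Gaussian linearization of a square, as in \cite{HKZ}.

\begin{lemma}\label{lem:tau}
Under Assumptions~\ref{asm:mix} and~\ref{asm:run}(a), the bounds~\eqref{eq:tau} hold for all $g$ and $A$ with probability at least $1-\frac12m^{-10}$.
\end{lemma}

\begin{proof}
Let $X\in\R^J$ be $\sigma$-sub-Gaussian, and let $Z\sim\mathcal N(0,I_J)$ be independent of it. Then
\[
\E e^{\norm{X}^2/(4\sigma^2)}=\E e^{\langle Z,X\rangle/(\sqrt2\sigma)}\le\E e^{\norm{Z}^2/4}=2^{J/2},
\]
so $\PP(\norm{X}^2>4\sigma^2x)\le2^{J/2}e^{-x}$. By independence, this applies to $|A|^{-1/2}\sum_{i\in A}\tau_i\in\R^d$ and to the concatenation $(\tau_i)_{i\in\Cr_g}\in\R^{dM_g}$. The failure probability for cluster $g$ is thus at most
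\[
2^{M_g}2^{d/2}e^{-M_g-d}+2^{dM_g/2}e^{-dM_g}\le2e^{-0.3M_g}.
\]
Since $\gamma_1\le1/K$ and $m<2N\le N^2$, Assumption~\ref{asm:run}(a) gives $\Mm\ge25K^2\log N\ge50\log m$. The total is at most $2Km^{-15}\le\frac12m^{-10}$.
\end{proof}

\begin{lemma}\label{lem:xi}
Under Assumption~\ref{asm:f}, and for $m\ge3$, the bound~\eqref{eq:xi} holds for all $k$, $A$ and $w$ with probability at least $1-\frac12m^{-10}$.
\end{lemma}

\begin{proof}
Fix $k$, $w$ and a coordinate. For $B\subseteq\Cr_k$, let $X_B$ be this coordinate of $\sum_{i\in B}\xi_i(w)$. Then $\E e^{unX_B}\le e^{n|B|v^2u^2/2}$ for $|u|<1/v$. For $B\ne\emptyset$ and $x>0$, Markov's inequality with $1/|u|=v(1+\sqrt{n|B|/x})$ gives Bernstein's bound
\[
\PP\Big(|X_B|>2v\big(\sqrt{|B|x/n}+x/n\big)\Big)\le2e^{-x}.
\]
Use it for $\Cr_k$ with $x=\ell$, and for every nonempty $B$ with $x=\ell+|B|\log m$. The failure probabilities sum to at most
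\[
2e^{-\ell}\sum_{B\subseteq\Cr_k}m^{-|B|}=2e^{-\ell}(1+1/m)^{M_k}\le6e^{-\ell}.
\]
If none of these bounds fails, the identity $X_A=X_{\Cr_k}-X_{\Cr_k\setminus A}$ and $\log m\ge1$ give~\eqref{eq:xi} for this $w$ and this coordinate, with $4v$ in place of $5v$.

By the usual volume bound, $\W$ contains a net of radius $v/(Lnm)$ with at most $(1+2LDnm/v)^d$ points. Take a union bound over this net, the $d$ coordinates and the $K\le m$ clusters. By the choice of $\ell$, the total failure probability is at most $\frac12m^{-10}$. Each $\xi_i$ is $2L$-Lipschitz, so passing from $w$ to the nearest net point changes $\sum_{i\in A}\xi_i$ by at most $2v/n\le v\ell/n$. This proves~\eqref{eq:xi} on all of $\W$.
\end{proof}

\end{document}
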